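# The price of finite order in adaptive observers for discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time systems with $p$ unknown constant parameters in a box, bounded states, and inputs that need not be exciting. A contracting observer with Lipschitz sensitivity to the parameters is assumed available when these are known. With unlimited memory, the output can then be predicted with a finite $\ell_2$ gain from the disturbances. We prove that finite order rules this out, even for a Takagi–Sugeno model with two states and one parameter. This holds for all deterministic observers that are continuous, and for all that have a bounded state and tolerate round-off. In either class, square-summable disturbances can be made to give an $\ell_r$ output error for every such system if and only if $r\ge p+2$. One state added to the known-parameter observer achieves $r=p+2$. If that observer is $C^s$, the threshold under round-off is $2+p/s$, with the endpoint left open for $s\geq2$.

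## 1. Introduction

An adaptive observer reconstructs the state of a system while learning its parameters. The classical analysis has two steps. The output error is first shown to be square integrable for every input, and excitation is then used to obtain parameter convergence. For continuous-time nonlinear systems, this was done under a matching condition by Cho and Rajamani (1997), and put in a general form by Besançon (2000).

In discrete time, the gradient law has a finite $\ell_2$ gain for linear regressions (Hassibi et al., 1996). Linear time-varying systems with known regressors were treated under excitation by Guyader and Zhang (2003) and by Ţiclea and Besançon (2016). The difficult case is
$$x_{k+1}=Ax_k+\phi(x_k,u_k)+\Psi(x_k,u_k)\theta,\qquad y_k=Cx_k,\tag{1}$$
where $\phi$ and $\Psi$ depend on unmeasured states. Srinivasarengan et al. (2017) write (1) in Takagi–Sugeno (T-S) form and seek an $\ell_2$ gain through matrix inequalities. Their bound counts the state and the input as disturbances, so it does not force the error to vanish.

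Later work without excitation keeps an offset or restricts the uncertainty. The moving horizon estimator of Schiller and Müller (2023) has bounded errors. That of Muntwiler et al. (2023) has an error bound whose offset vanishes as the horizon tends to infinity. The minimax approach of Kjellqvist and Rantzer (2024) gives finite gains for a finite set of models, with one observer for each.

In this paper, we ask whether any design of finite order can deliver the first step of the classical analysis. We assume a contracting observer for known parameters (Assumption 1), which makes a finite $\ell_2$ gain possible with unlimited memory. For deterministic finite-order observers that are continuous or tolerate round-off, we prove the following.

1. On one two-state T-S model, every such observer has an output error outside $\ell_2$ for some parameter, input and $\ell_2$ disturbance (Theorem 1).
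2. Over all systems with $p$ parameters, the best possible guarantee is an error in $\ell_{p+2}$. It is attained with one adaptation state and no matching condition (Theorems 2 and 3).
3. With $s$ derivatives (Assumption 2), the threshold for round-off tolerant observers is $2+p/s$ (Theorems 2 and 4).

The closest earlier result known to us concerns prediction with finitely many experts. Woodruff et al. (2023) show that, up to logarithms, a deterministic learner with few bits of memory cannot improve on cycling through the experts. Theorem 2(b) is a version of this fact at all scales. Their model allows arbitrary expert advice and counts bits, so it does not cover continuous observers or the fixed plant of Theorem 1. Ran-Milo et al. (2026) give a finite lower bound on the size of filter-based predictors for linear time-invariant systems.

Several ideas are borrowed. The use of the Borsuk–Ulam theorem against continuous encodings follows DeVore et al. (1989). Error-driven search along a dense curve goes back to Mårtensson (1985) and Pomet (1992), and was used in observers under excitation by Tyukin et al. (2013). Hölder space-filling curves are a standard tool of global optimization (Strongin and Sergeyev, 2000). Other sources are credited where they are used.

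Section 2 collects the tools and Section 3 formulates the problem. The lower bounds are in Section 4 and the matching designs in Section 5. Section 6 gives a sampled-data example, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

Parameters, outputs and points of unit cubes carry the maximum norm. States carry any fixed norm. A sequence $e$ is in $\ell_r$ if $\sum_k|e_k|^r<\infty$. We write $\operatorname{sat}_a(x)=\max\{-a,\min\{a,x\}\}$. Boxes and dyadic cubes are closed and have nonempty interior. The letter $c$ denotes a constant that may change between occurrences.

### 2.2. Preliminary Results

**Lemma 1** (Borsuk–Ulam; see Matoušek, 2003). *A continuous map from the unit sphere of a norm on $\mathbb R^{D+1}$ to $\mathbb R^D$ takes the same value at some pair $\pm\omega$.*

**Lemma 2** (Hilbert curve; see Strongin and Sergeyev, 2000). *For every $m\ge1$ there is a continuous map $\Gamma_m$ of $[0,1]$ onto $[0,1]^m$ with the following property. For every $l$, the dyadic intervals of length $2^{-ml}$ are mapped onto the dyadic cubes of side $2^{-l}$, one interval to each cube, and consecutive cubes share a facet. In particular, $|\Gamma_m(t)-\Gamma_m(t')|\le4|t-t'|^{1/m}$.*

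The next lemma is a chaining device for merging predictions of different accuracies.

**Lemma 3.** *Let $K>0$ and $0<\epsilon_{j+1}\le q\epsilon_j$ with $q<1$. Let $\hat y^j_k$, $j\ge0$, be predictions of a scalar sequence $y_k$. Say that level $j$ misses at time $k$ if $|y_k-\hat y^j_k|>K\epsilon_j$, and let $M_j$ count its misses. Put*
$$\hat y_k=\hat y^0_k+\sum_{j\ge1}\operatorname{sat}_{2K\epsilon_{j-1}}(\hat y^j_k-\hat y^{j-1}_k).$$
*Then the sum of $|y_k-\hat y_k|^r$ over the times at which level $0$ does not miss is at most $c\sum_{j\ge1}\epsilon_{j-1}^rM_j$.*

*Proof.* If $j\ge1$ is the first level to miss, the first $j-1$ saturations are inactive and that part of the sum telescopes to $\hat y_k^{j-1}$. Hence $|y_k-\hat y_k|\le3K\epsilon_{j-1}/(1-q)$. If no level misses, $\hat y_k=y_k$. ∎

## 3. System Model and Problem Formulation

### 3.1. System model structures

Consider the plant
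$$x_{k+1}=f(x_k,u_k,\theta)+w_k,\qquad y_k=Cx_k+v_k\in\mathbb R^{n_y},\tag{2}$$
with $C\neq0$ and unknown $\theta\in\Theta=[0,1]^p$, $p\ge1$. The known input lies in a compact set $U$, and $f$ is continuous. As usual for T-S models, a *trajectory* means a solution that stays in a given compact set $X\subset\mathbb R^n$. Put $d_k=|w_k|+|v_k|$.

**Assumption 1.** There are a compact convex set $\hat X\subset\mathbb R^n$ with nonempty interior, a continuous map $G:\hat X\times U\times\mathbb R^{n_y}\times\Theta\to\hat X$, and constants $\rho\in(0,1)$, $b>0$, such that for all $x\in X$, $\theta\in\Theta$ and all arguments of $G$,
$$|f(x,u,\theta)-G(\hat x,u,y,\vartheta)|\le\rho|x-\hat x|+b\,(|\theta-\vartheta|+|y-Cx|).$$

**Assumption 2** (smoothness $s$, a positive integer). Assumption 1 holds, $G$ is a $\rho$-contraction in $\hat x$, and $G$ is $C^s$ in $(\hat x,\vartheta)$ with derivatives bounded uniformly in $(u,y)$.

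**Remark 1.** Suppose that $f$ is uniformly Lipschitz in $\theta$ on $X\times U$, and that $x\mapsto f(x,u,\theta)-LCx$ is a $\rho$-contraction of $\mathbb R^n$ for all $u,\theta$. Then Assumption 1 holds with $G=f(\hat x,u,\vartheta)+L(y-C\hat x)$, where $y$ is saturated outside a box containing $CX$ and $\hat X$ is a large ball. If $f$ is $C^s$, Assumption 2 holds as well.

Let $\hat x_{k+1}=G(\hat x_k,u_k,y_k,\vartheta_k)+\nu_k\in\hat X$ for arbitrary sequences $\vartheta_k\in\Theta$ and $\nu_k$. Iterating Assumption 1 gives
$$|y_k-C\hat x_k|\le\delta_k+c_0\sum_{j<k}\rho^{k-1-j}|\vartheta_j-\theta|,\qquad c_0=b\|C\|,\tag{3}$$
where
$$\delta_k=|v_k|+\|C\|\Big(\rho^k|x_0-\hat x_0|+\sum_{j<k}\rho^{k-1-j}(|w_j|+b|v_j|+|\nu_j|)\Big).$$
By Young's convolution inequality,
$$\sum_{k<T}\delta_k^2\le c\Big(1+\sum_{k<T}(d_k^2+|\nu_k|^2)\Big).\tag{4}$$
Write $Y_k(\vartheta)$ for $C\hat x_k$ when $\vartheta_k\equiv\vartheta$, $\nu=0$ and $\hat x_0$ is fixed. With $K_0=c_0/(1-\rho)$,
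$$|y_k-Y_k(\vartheta)|\le\delta_k+K_0|\vartheta-\theta|.\tag{5}$$

### 3.2. Observer structures

An *observer of order $D$* is a recursion
$$\xi_{k+1}=F_k(\xi_k,u_k,y_k)+\nu_k,\qquad\hat y_k=H_k(\xi_k),\qquad e_k=y_k-\hat y_k,$$
on a set $\Xi\subset\mathbb R^D$, with given $\xi_0$. The maps $F_k$ take values in $\Xi$. The round-off errors $\nu_k$ keep the state in $\Xi$.

**Definition 1.** Let $r>0$.

- A *continuous observer attains exponent $r$* if all $F_k$ are continuous and, with $\nu=0$, $e\in\ell_r$ on every trajectory with $d\in\ell_2$.
- An observer *attains exponent $r$ under round-off* if $\Xi$ is bounded and there is $\alpha>0$ such that $e\in\ell_r$ whenever $d\in\ell_2$ and $\nu\in\ell_\alpha$. Here the maps $F_k$ are arbitrary.

The second class allows switching, resets and embedded optimization, and $\alpha$ may be as small as the designer wishes. Some restriction is needed, since one exact real number can encode the whole past.

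The problem is to find the attainable exponents. A finite $\ell_2$ gain, even with an additive constant, implies exponent $2$. The same is true of a finite gain to the state error, on taking $\hat y=C\hat x$.

### 3.3. The benchmark of unlimited memory

The following bound combines weighted majority (Littlestone and Warmuth, 1994) with chaining. Related horizon-free bounds for noise-free data are due to Liu et al. (2020) and Doron-Arad et al. (2026).

**Proposition 1.** *Under Assumption 1, there are predictions $\hat y_k$, continuous in $(u_j,y_j)_{j<k}$, and a constant $c$ such that*
$$\sum_{k<T}|e_k|^2\le c\Big(1+\sum_{k<T}d_k^2\Big)$$
*for all trajectories and all $T$.*

*Proof.* Treat each output component separately. Level $j$ uses the $2^{jp}$ centres $\vartheta$ of the dyadic cubes of side $\epsilon_j=2^{-j}$, each with initial weight $1$. After step $k$, multiply the weight of $\vartheta$ by a continuous function of $|y_k-Y_k(\vartheta)|$. This function has values in $[1/2,1]$, equals $1$ up to $2K_0\epsilon_j$, and equals $1/2$ from $3K_0\epsilon_j$ on.

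Let $\hat y_k^j$ be the average over $[1/4,3/4]$ of the quantile function of the weighted values $Y_k(\vartheta)$. It depends continuously on the past data. Apply Lemma 3 with $K=3K_0$. The series there converges uniformly, so $\hat y_k$ is continuous too.

At a miss, at least a quarter of the total weight is halved. By (5), the centre nearest to $\theta$ loses weight only if $\delta_k>K_0\epsilon_j$. If this happens $n_j$ times before $T$, then $2^{-n_j}\le2^{jp}(7/8)^{M_j}$, so $M_j\le6(jp+n_j)$. Moreover, $\sum_j\epsilon_j^2n_j\le c\sum_{k<T}\delta_k^2$. At the $M_0$ misses of level $0$, we have $|e_k|\le|v_k|+c$. Lemma 3 and (4) give the claim. ∎

## 4. Limits of finite-order observers

The plants in this section have one state coordinate as their output. With $u=0$ and no disturbance, their state stays in $X$ and tends to $0$, and the output obeys $y_{k+1}=\lambda y_k$ with $\lambda$ independent of $\theta$. We call such plants *resting*.

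Fix an observer. A *trial for $\theta$ from $(k,\xi)$* is a finite piece of trajectory with $v=0$ that starts from $x=0$ at time $k$, together with a run of the observer from $\xi$. Its *cost* is $\sum(|w_j|^2+|\nu_j|^\alpha)$, in Euclidean norms. For continuous observers we take $\nu=0$.

**Lemma 4.** *Let the plant be resting. Suppose that for every box $B\subset\Theta$ and every $\varepsilon>0$, there are $\eta\in(0,1]$ and $\theta_1,\dots,\theta_N\in B$ with the following property. From every $(k,\xi)$ there are trials $\mathcal T_i^+$ and $\mathcal T_i^-$ for each $\theta_i$ such that:*

1. *all $2N$ trials have the same length and the same final observer state;*
2. *the final plant state of $\mathcal T_i^\pm$ has output $\pm\eta$;*
3. *for each sign, the cost averaged over $i$ is at most $\varepsilon\eta^r$.*

*Then there is an infinite run of finite cost with $e\notin\ell_r$.*

*Proof.* The final prediction is the same in all the trials. Choose the sign for which its error is at least $\eta$. Continue these $N$ trials with $u=0$. Their outputs agree, so their observer states continue to agree. After enough steps, one disturbance of energy at most $\varepsilon\eta^r$ returns each plant state to $0$.

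Repeat this round $\lceil\eta^{-r}\rceil\le2\eta^{-r}$ times. For every $i$ we obtain a trial with $\sum|e_k|^r\ge1$, and the average cost is at most $4\varepsilon$. Select a trial of cost at most $4\varepsilon$.

Keep its sequences $x,u,\nu$ fixed. They form a trial for any other $\theta$ if we put $w_k=x_{k+1}-f(x_k,u_k,\theta)$. The errors are unchanged. By continuity, the cost is at most $5\varepsilon$ for all $\theta$ in some box $B'\subset B$.

Continue from the end of this trial with $B'$ and $\varepsilon/2$, and so on. For a parameter in the intersection of the nested boxes, the total cost is finite and $\sum|e_k|^r=\infty$. ∎

We first apply this to
$$x_{1,k+1}=(1-z_k)\frac{1+\theta}{4}\,x_{1,k}+a_k,\qquad x_{2,k+1}=z_kx_{1,k},\qquad y_k=x_{2,k},\tag{6}$$
with $u=(a,z)\in[-\frac12,\frac12]\times[0,1]$ and $X=[-1,1]^2$. Here and below, disturbances are added as in (2). This is a T-S model of the form (1), with two rules and the measured premise variable $z$. It satisfies Assumption 2 for every $s$, with $G=f$, $\hat X=X$, $\rho=1/2$ and the norm $|x_1|+|x_2|/2$.

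**Theorem 1.** *For the plant (6), no continuous observer of finite order attains exponent $2$, and no observer of finite order attains exponent $2$ under round-off.*

*Proof.* We verify the hypothesis of Lemma 4 with $r=2$. Take distinct nonzero $\theta_1,\dots,\theta_N\in B$, with $N>D$, and put $\lambda_i=(1+\theta_i)/4\in[\frac14,\frac12]$.

With $z=0$, inputs $a_0,\dots,a_{N-1}$ add $\sum_j\lambda_i^{N-1-j}a_j$ to the free response of $x_1$ under $\theta_i$. The Vandermonde matrix is invertible. Hence these $N$ increments can be prescribed arbitrarily in $[-\beta,\beta]^N$, for some $\beta\in(0,1]$. A further step with $(a,z)=(0,1)$ moves $x_1$ to the output. This gives the following property.

> **(S)** To each small $g\in\mathbb R^N$ corresponds an input sequence of fixed length, depending continuously on $g$. From $x=0$ and under $\theta_i$, the output is zero while the sequence is applied, and equals $g_i$ immediately afterwards.

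**Continuous observers.** For a unit vector $\omega\in\mathbb R^{D+1}$, let $q_\omega(i)=\sum_{j=0}^D\omega_ji^j$. This polynomial has at most $D$ zeros. By compactness, the $(D+1)$-th smallest of $|q_\omega(1)|,\dots,|q_\omega(N)|$ is at least some $q_0>0$, uniformly in $\omega$. For small $\eta$, put
$$g_i(\omega)=\eta\operatorname{sat}_1\big(q_\omega(i)/q_0\big).$$
The map $g$ is continuous and odd, and all but at most $D$ of its coordinates equal $\pm\eta$.

Apply the inputs given by (S) for $g(\omega)$. The observer receives only zero outputs, so its final state is a continuous function of $\omega$ that does not depend on $i$. By Lemma 1, this state is the same for some pair $\pm\omega$.

If $|g_i(\omega)|=\eta$, these two input sequences give $\mathcal T_i^+$ and $\mathcal T_i^-$ at no cost. For the other indices, correct the final output by a last disturbance of size at most $2\eta$. The observer has not yet received that output. The average cost is at most $4D\eta^2/N$, and it suffices to take $N\ge4D/\varepsilon$.

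**Round-off.** We store many layers of signs in $x_1$ and read out a layer that the observer has lost. This adapts the augmented indexing argument of communication complexity (Miltersen et al., 1998).

Let $m,L$ be positive integers, and put $\eta=\frac12\beta\,4^{-N-mL}$ and $R=5Dm/\alpha$. For $\varsigma=(\varsigma^1,\dots,\varsigma^L)$ with $\varsigma^j\in\{\pm1\}^N$, use $N$ steps to set, under $\theta_i$,
$$x_1=\eta\sum_{j=1}^L\lambda_i^{-N-mj}\varsigma^j_i .$$
This is possible because the right side has modulus at most $\beta$.

At the last of these steps, round the observer state to a fixed net in $\Xi$ of mesh $(\eta^2/N)^{1/\alpha}$. The cost is at most $\eta^2/N$. Since $\Xi$ is bounded, the net can be chosen with at most $2^{4DmL/\alpha+c}$ points, where $c$ does not depend on $L$. For large $L$ this is at most $2^{RL}$. Thus a set $\mathcal S$ of at least $2^{(N-R)L}$ arrays $\varsigma$ leads to one observer state.

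Read these arrays in the order $\varsigma^L,\dots,\varsigma^1$. For some $l$ and some fixed $\varsigma^{l+1},\dots,\varsigma^L$, at least $2^{N-R}$ values of $\varsigma^l$ occur, for otherwise $\mathcal S$ would be smaller. Keep only the arrays of $\mathcal S$ with these upper layers. At most $R$ coordinates of $\varsigma^l$ are constant among them.

Now apply $u=0$ for $ml$ steps. Then use $N$ steps to add the increments $-\eta\sum_{j>l}\lambda_i^{m(l-j)}\varsigma_i^j$, and finally apply $(a,z)=(0,1)$. These inputs are common to all retained arrays, and hence so is the final observer state. The final output under $\theta_i$ is
$$\eta\sum_{j\le l}\lambda_i^{m(l-j)}\varsigma^j_i,$$
which is within $2^{1-m}\eta$ of $\eta\varsigma_i^l$.

Either output $\pm\eta$ is therefore obtained with a last disturbance of size at most $2^{1-m}\eta$, except for at most $R$ indices, where $3\eta$ suffices. The average cost is at most
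$$\eta^2\big(4^{1-m}+(1+9R)/N\big).$$
Choose $m$, then $N$, and then $L$ sufficiently large. ∎

For nonlinear plants, the loss grows with the number of parameters.

**Theorem 2.** *Let $p,s\ge1$.*

*(a) There is a plant of the form (1) with $p$ parameters, satisfying Assumption 1 and Lipschitz in all its arguments, for which no continuous observer of finite order attains any exponent $r<p+2$.*

*(b) There is a plant (2) with $p$ parameters and a scalar measured state, satisfying Assumption 2 with smoothness $s$, for which no observer of finite order attains any exponent $r<2+p/s$ under round-off.*

*Proof.* **The plant for (a).** Let
$$Z=\{(\Gamma_p(\tau),\Gamma_p(\tau')):0\le\tau\le\tau'\le1\},\qquad\psi(z,\theta)=\operatorname{dist}\big((z,\theta),Z\big),$$
with distance in the maximum norm. Consider
$$x_{1,k+1}=\tfrac13x_{1,k}+\operatorname{sat}_{\psi(z_k,\theta)}(a_k),\qquad x_{2,k+1}=\operatorname{sat}_{a'_k}(x_{1,k}),\qquad y_k=x_{2,k},\tag{7}$$
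with $u=(a,a',z)\in[-\frac12,\frac12]\times[0,1]\times[0,1]^p$ and $X=[-1,1]^2$. This plant is resting.

To obtain the form (1), add the state $x_{3,k+1}=\theta$, with $x_3\in\Theta$, and replace $\psi(z_k,\theta)$ by $\psi(z_k,x_{3,k})$. Assumption 1 then holds with $G=f$, $\rho=2/3$ and the norm $|x_1|+|x_2|/3+3|x_3|$. Every trajectory of (7) is one of the enlarged plant with $x_3\equiv\theta$. It therefore suffices to apply Lemma 4 to (7).

**Thresholds along the curve.** Fix a dyadic cube of side $h_0$ in $B$. Its dyadic subcubes $Q_1,\dots,Q_N$ of small side $h$ are consecutive along $\Gamma_p$, and $N=(h_0/h)^p$. Let $\theta_i$ be their centres. Let $z(t)$, $1\le t\le N$, be the piecewise linear path with $z(i)=\theta_i$. We claim that
$$\psi(z(t),\theta_i)=0\ \text{ if }i\ge t+2,\qquad\psi(z(t),\theta_i)\ge h/2\ \text{ if }i\le t-2.\tag{8}$$

Let $l\le t\le l+1$. Then $z(t)\in Q_l\cup Q_{l+1}$, which gives the first statement. For the second, suppose that $|\Gamma_p(\tau)-z(t)|<h/2$ and $|\Gamma_p(\tau')-\theta_i|<h/2$. The first point is interior to $Q_l\cup Q_{l+1}$, and the second is interior to $Q_i$ with $i<l$. Hence $\tau>\tau'$. So no point of $Z$ is at distance less than $h/2$ from $(z(t),\theta_i)$.

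**The trials for (a).** Let $\omega\in\mathbb R^{D+1}$ with $\max_j|\omega_j|=1$. At steps $j=0,\dots,D$, apply
$$a=\tfrac h2\operatorname{sat}_1\big((N-1)\omega_j\big),\qquad a'=0,\qquad z=z(t_j),\quad t_j=1+(N-1)|\omega_j|.$$
Then apply $(a,a',z)=(0,\eta,0)$, where $\eta=3^{-D}h/2$. The inputs are continuous in $\omega$, and the observer receives only zero outputs. By Lemma 1, its final state is the same for some pair $\pm\omega$.

Call $i$ exceptional if $|i-t_j|<2$ for some $j$. There are at most $4(D+1)$ such indices. For any other $i$, (8) shows that step $j$ adds $\frac h2\operatorname{sgn}\omega_j$ to $x_1$ if $i\le t_j-2$, and adds $0$ otherwise. The first case occurs at least once, because some $t_j$ equals $N$. After these $D+1$ steps,
$$x_1=\eta\sum_{j:\ i\le t_j-2}3^j\operatorname{sgn}\omega_j .$$
The sum is a nonzero integer and changes sign with $\omega$. Hence the two input sequences give the final outputs $\eta$ and $-\eta$ at no cost.

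An exceptional index needs a correction of size at most $2\eta$. The average cost is at most $16(D+1)\eta^2/N=c\,\eta^{p+2}$, with $c$ independent of $h$. If $r<p+2$, this is below $\varepsilon\eta^r$ for small $h$.

**Proof of (b).** Let $\zeta$ be smooth with compact support in $(-\frac12,\frac12)^p$, $|\zeta|\le1$ and $\zeta(0)=1$. For each dyadic side $h$, form all the functions
$$h^s\sum_Q\varsigma_Q\,\zeta\big((\theta-\theta_Q)/h\big),\qquad\varsigma_Q=\pm1,$$
where $Q$ runs over the dyadic cubes of side $h$ and $\theta_Q$ is the centre of $Q$. List them as $g_1,g_2,\dots$ in order of decreasing $h$. Set $g(1/j,\cdot)=g_j$ and $g(0,\cdot)=0$, and interpolate linearly in $u\in[0,1]$. The function $g$ is continuous, and its derivatives in $\theta$ up to order $s$ are bounded. Hence
$$x_{k+1}=g(u_k,\theta),\qquad y_k=x_k,\qquad X=[-1,1],$$
is resting and satisfies Assumption 2 with $G=g$.

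The box $B$ contains $N\ge ch^{-p}$ centres when $h$ is small. One input step produces any pattern of outputs $\pm\eta$ at these centres, where $\eta=h^s$. Round the observer state to a net of mesh $(\eta^2/N)^{1/\alpha}$. This net has at most $2^R$ points, with $R=O(\log(1/h))$.

At least $2^{N-R}$ patterns lead to one observer state, and at most $R$ coordinates are constant among them. Correcting those coordinates gives an average cost of at most
$$(1+4R)\eta^2/N=O\big(\eta^{2+p/s}\log(1/\eta)\big).$$
Lemma 4 applies whenever $r<2+p/s$. ∎

**Remark 2.** All these plants are contractions. Removing $w$ changes the output by an $\ell_2$ sequence, so the same data also arise with $w=0$ and $v\in\ell_2$. Either kind of disturbance alone causes the failure.

**Remark 3.** In (6) and (7), the hidden state $x_1$ cannot be recovered for every input, even with unlimited memory. The gap with Proposition 1 concerns the output. In Theorem 2(b), it concerns the whole state.

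## 5. Adaptive Observer Design

The design that matches Theorem 2(a) searches a cube of dimension $p+2$ and discards two coordinates. The true parameter then corresponds to a whole square. Passing over this square requires a fixed amount of disturbance energy.

Extend $\Gamma=\Gamma_{p+2}$ to an even, $2$-periodic map on $\mathbb R$. The Hölder bound of Lemma 2 is preserved. Let $\pi$ select the first $p$ coordinates, and put $\sigma=\sqrt\rho$ and $\kappa=\sigma(1-\sigma)^2/(8c_0)$. The observer is
$$\begin{aligned}\hat x_{k+1}&=G(\hat x_k,u_k,y_k,\hat\theta_k),&\hat\theta_k&=\pi\Gamma(t_k),\\ t_{k+1}&=t_k+\min\{1,\kappa|e_k|\}^{p+2},&e_k&=y_k-C\hat x_k,\end{aligned}\tag{9}$$
with $t_0=0$ and any $\hat x_0\in\hat X$.

**Theorem 3.** *Under Assumption 1, there is a constant $c$ such that the observer (9), of order $n+1$, satisfies*
$$\sum_{k<T}\min\{1,\kappa|e_k|\}^{p+2}\le c\Big(1+\sum_{k<T}d_k^2\Big)\tag{10}$$
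*for all trajectories and all $T$. It is thus a continuous observer attaining exponent $p+2$. With $t_k$ stored modulo $2$, it also attains exponent $p+2$ under round-off.*

*Proof.* Put $r=p+2$. We include round-off from the start, with $\Xi=\hat X\times[0,2]$, and lift $t_k$ to the real line. Let $|\nu_k|$ be the larger of the perturbations of $\hat x$ and $t$.

Let $J_k$ be the closed interval between $t_k$ and $t_{k+1}$. Its length is at most $3$. Put
$$h_k=|t_{k+1}-t_k|^{1/r},\qquad\beta_k=\kappa\delta_k+|\nu_k|^{1/r}.$$
By (9) and (3),
$$h_i\le\beta_i+\kappa c_0\sum_{j<i}\sigma^{2(i-1-j)}|\hat\theta_j-\theta|.\tag{11}$$
Call $k$ a *crossing* if $\pi\Gamma(t)=\theta$ for some $t\in J_k$.

**Crossings are short.** Let $k$ be a crossing, and put $E=\max_{i\le k}\sigma^{k-i}h_i$. For $j\le k$, Lemma 2 gives
$$|\hat\theta_j-\theta|\le4\sum_{l=j}^kh_l\le\frac{4E\,\sigma^{j-k}}{1-\sigma}.$$
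Substituting in (11), for $i\le k$,
$$\sigma^{k-i}h_i\le\sigma^{k-i}\beta_i+\frac{4\kappa c_0}{\sigma(1-\sigma)^2}E=\sigma^{k-i}\beta_i+\frac E2.$$
Hence $h_k^2\le E^2\le4\sum_{i\le k}\rho^{k-i}\beta_i^2$. Summing over the crossings,
$$\sum_{\text{crossings }k<T}h_k^2\le\frac4{1-\rho}\sum_{k<T}\beta_k^2.\tag{12}$$

**Crossings cover a square.** Let $I=[l,l+1]\subset[0,t_T]$, with $l$ an integer. The intervals $J_0,\dots,J_{T-1}$ cover $I$, and $\Gamma(I)$ is the whole cube. Therefore the square $\{\theta\}\times[0,1]^2$ is covered by the sets $\Gamma(J_k)$ for those crossings $k<T$ whose interval meets $I$.

Each of these sets has diameter at most $4h_k$, so it covers an area of at most $16h_k^2$ in the square. Each $J_k$ meets at most five intervals $I$. Thus
$$t_T-1\le80\sum_{\text{crossings }k<T}h_k^2.\tag{13}$$

The left side of (10) is at most $t_T+\sum_{k<T}|\nu_k|$. The $\nu_k$ are bounded, so (4), (12) and (13) bound this by
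$$c\Big(1+\sum_{k<T}d_k^2+\sum_{k<T}|\nu_k|^{2/r}\Big).$$
With $\nu=0$ this is (10). Whenever the bound stays finite, $\kappa|e_k|\ge1$ only finitely often, so $e\in\ell_r$. For round-off, take $\alpha=2/r$. ∎

**Remark 4.** No bound on the disturbances enters (9). If $d\in\ell_2$ and $\nu=0$, then $t_k$ converges, so $\hat\theta_k$ has a limit $\theta_\infty$. When $\hat X=X$, Assumption 1 shows that $\hat x_k$ is a trajectory for $\theta_\infty$ that reproduces the data with disturbances tending to zero. If all trajectories that do so approach each other, then $\hat x_k-x_k\to0$. If they all have the same parameter, then $\theta_\infty=\theta$.

Smoothness allows a whole cube of parameters to be tested at once.

**Theorem 4.** *Under Assumption 2, for every $r>2+p/s$ there is an observer of finite order that attains exponent $r$ under round-off.*

*Proof.* Treat each output component separately. Differentiate the recursion defining $Y_k(\vartheta)$ with respect to $\vartheta$. Each derivative of $\hat x_k$ satisfies a linear recursion with the matrix $\partial G/\partial\hat x$, of norm at most $\rho$, driven by derivatives of lower order. By induction, the functions $Y_k$ are bounded in $C^s(\Theta)$, uniformly in $k$ and in the data.

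**A finite machine of accuracy $\epsilon\le1/2$.** Divide $\Theta$ into $\lceil\epsilon^{-1/s}\rceil^p$ equal cubes. The machine visits them cyclically, one in each *phase*.

In the phase for $Q$, it runs $m=s^p$ copies of $G$, with parameters on a regular grid of $s$ points per axis in $Q$. Their states are rounded to an $\epsilon$-net of $\hat X$ at every step. The machine first waits $\lceil\log\epsilon/\log\rho\rceil$ steps, predicting $0$. After that, by contraction, the outputs of the copies are within $c\epsilon$ of the values of $Y_k$ on the grid. Round them to a vector $\varphi_k\in\epsilon\mathbb Z^m$.

Interpolation on the grid reproduces polynomials of degree less than $s$. If $\theta\in Q$, let $\mu\in\mathbb R^m$ be the interpolation weights at $\theta$. Taylor's theorem and (5) give a constant $c_1$, independent of $\epsilon$, $Q$, $\theta$ and the data, such that
$$\max_i|\mu_i|\le c_1,\qquad|y_k-\mu^T\varphi_k|\le c_1\epsilon\quad\text{whenever }\delta_k\le\epsilon.\tag{14}$$
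Take $c_1$ large enough that this also holds after $y_k$ is rounded to $\epsilon\mathbb Z$.

The machine keeps $m$ pairs $(\varphi^{(i)},y^{(i)})$. Their entries lie in $\epsilon\mathbb Z$ and are clipped to a fixed range containing all values that occur when $\delta_k\le\epsilon$. At the start of a phase, the matrix $\Phi$ with columns $\varphi^{(i)}$ is $\epsilon I$ and all $y^{(i)}$ are $0$. After the wait, the machine computes $a=\Phi^{-1}\varphi_k$ and predicts $\sum_ia_iy^{(i)}$. A *miss* is an error above $K\epsilon$, where $K=(2m+1)c_1$. The update is as follows.

- If some $|a_i|>2$, replace one such pair by $(\varphi_k,y_k)$, rounded. This at least doubles $|\det\Phi|$, as in Awerbuch and Kleinberg (2008).
- Otherwise, if the prediction missed, start the next phase.

An invalid memory content, such as a singular $\Phi$, also starts a new phase. The machine uses $O(\log(1/\epsilon))$ bits.

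**Counting misses.** Call a step *clean* if $\delta_k\le\epsilon$ and the memory is not corrupted at that step. Consider consecutive clean steps, starting from any memory content.

A nonsingular $\Phi$ satisfies $\epsilon^m\le|\det\Phi|\le c$. Hence each phase contains $O(\log(1/\epsilon))$ misses, including the wait. In a phase that starts during these steps with $\theta\in Q$, all stored pairs satisfy $|y^{(i)}-\mu^T\varphi^{(i)}|\le c_1\epsilon$. By (14), no miss then occurs when all $|a_i|\le2$, so this phase does not end while the steps are clean. The total number of misses is therefore at most
$$c\,\epsilon^{-p/s}\log(1/\epsilon)\,\big(1+\#\{\text{steps that are not clean}\}\big).\tag{15}$$

**All accuracies in one real number.** Choose $\tau>0$ with $(1+\tau)(2+p/s)<r$. Run one machine for each $\epsilon_j=2^{-(1+\tau)^j}$, $j\ge0$. Concatenate their memories and write the bits as the ternary digits $0$ and $2$ of a number $\xi\in[0,1]$. To decode a perturbed state, take a nearest point of the Cantor set.

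The memory sizes grow geometrically. Hence machines $0,\dots,j$ occupy the first $n_j$ digits, where $3^{-n_j}\ge\epsilon_j^{c_2}$ for a constant $c_2$. The decoded point is within $2|\nu_k|$ of the intended one. So machine $j$ is corrupted only if $2|\nu_k|\ge\epsilon_j^{c_2}$.

With $\alpha=2/c_2$, at most $\epsilon_j^{-2}\sum_k(\delta_k^2+|2\nu_k|^\alpha)$ of its steps are not clean. If $d\in\ell_2$ and $\nu\in\ell_\alpha$, then (15) gives
$$M_j=O\big(\epsilon_j^{-2-p/s}\log(1/\epsilon_j)\big).$$
Merge the predictions by Lemma 3. Since $\epsilon_j=\epsilon_{j-1}^{1+\tau}$, the sum $\sum_j\epsilon_{j-1}^rM_j$ converges. As $M_0$ is finite, $e\in\ell_r$. ∎

Theorems 1–4 combine to give the main conclusion.

**Corollary 1.** *Fix $p\ge1$ and consider observers of finite order.*

1. *Every plant satisfying Assumption 1 has a continuous observer attaining exponent $r$ if and only if $r\ge p+2$. The same equivalence holds under round-off.*
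2. *Under round-off, every plant satisfying Assumption 2 admits each exponent $r>2+p/s$, and some such plant admits no exponent $r<2+p/s$.*
3. *For the plant (6), the exponents attainable under round-off are exactly those with $r>2$.*

## 6. A Sampled-Data Example

Srinivasarengan et al. (2017) start from the difficulty of carrying the design of Cho and Rajamani (1997) over to discrete time. The following example shows that its finite-gain property can be lost for every continuous design. Consider
$$\begin{aligned}\dot x_1&=-x_1+\theta u_1x_2+w_1,\\ \dot x_2&=-x_2+u_2x_3+u_4+w_2,\\ \dot x_3&=-x_3+u_3x_1+w_3,\end{aligned}\qquad y=x_1,\tag{16}$$
with $\theta\in[0,1]$ and $|u_i|\le\frac12$. The coupling matrix has Euclidean norm at most $\frac12$, and the parameter enters only the measured equation.

The classical observer is a copy of (16) with $w=0$ and $\theta$ replaced by $\hat\theta$, where $\dot{\hat\theta}=u_1\hat x_2(y-\hat x_1)$. The function $V=\frac12|x-\hat x|^2+\frac12(\theta-\hat\theta)^2$ satisfies
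$$\dot V\le-\tfrac14|x-\hat x|^2+|w|^2.$$
This fourth-order observer has $L_2$ gain at most $2$ from $w$ to the state error, for every admissible input.

Now sample the output with period $T_s$, and hold the input constant on each fifth of a period. The exact discretization is a plant (2) on the unit ball $X$. It satisfies Assumption 1 with $G=f$ and $\rho=e^{-T_s/2}$, so Proposition 1 applies to it.

**Corollary 2.** *For every $T_s>0$ and every continuous finite-order observer of this discretization, there are $\theta$, an input and $w\in L_2$ for which $e\notin\ell_2$.*

*Proof.* The discretization is resting, with $\lambda=e^{-T_s}$. On the five parts of a period, apply in turn $u_1=\frac12$, $u_3=\frac12$, $u_1=-\frac12$, $u_2=\frac12$ and a free value of $u_4$, the other inputs being zero. Put $a=T_s/10$. Starting from $x_1=0$, direct integration gives
$$x_1^+=0,\qquad x_2^+=\lambda\big((1+a^3\theta)x_2+ax_3\big)+(1-e^{-T_s/5})u_4,\qquad x_3^+=\lambda(x_3+a^2\theta x_2).$$
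The effect of $u_4$ on $x_2$ after $j$ further periods is a polynomial in $\theta$ of degree exactly $j$. Hence $N$ periods produce any small polynomial of degree less than $N$, while all output samples are zero. One more period with only $u_1=\frac12$ gives the sample $\lambda T_s\theta x_2/2$.

This establishes (S), with states that tend to $0$ as $g\to0$. The continuous part of the proof of Theorem 1 now gives a discrete disturbance $(w_k)\in\ell_2$ with $e\notin\ell_2$.

Let $\Lambda(t,t')$ be the transition matrix of (16) for the chosen input and parameter. On period $k$, the signal $w(t)=\Lambda(t,(k+1)T_s)w_k/T_s$ realizes $w_k$ with energy at most $c|w_k|^2$. ∎

## 7. Concluding Remarks

Without excitation, a finite $\ell_2$ gain can be attainable with unlimited memory and yet out of reach for every continuous or round-off tolerant observer of finite order. For such plants, less conservative matrix inequalities cannot help. Under Assumption 1, each unknown parameter raises the worst-case summability exponent of the output error by exactly one.

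The designs establish attainability and are not tuned for use. Observer (9) may have long transients, and the observer of Theorem 4 is discontinuous and relies on digit encoding. Two questions about smooth plants remain open. One is the endpoint $r=2+p/s$ under round-off for $s\ge2$. The other is the exact threshold for continuous observers, for which we have shown that $p+2$ is attainable and $2$ is not.
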